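\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\cK}{{\cal K}}
\newcommand{\cH}{{\cal H}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bS}{{\mathbb S}}
\newcommand{\tp}{^{\mathrm t}}
\newcommand{\uE}{\overline{\mathrm E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Exceptional directions for the strong law of large numbers in multi-dimensional bounded forecasting games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumon, Takemura and Takeuchi bounded the sum $s_N$ of Reality's moves in the $d$-dimensional bounded forecasting game in terms of the total quadratic variation. For $d\ge2$ we bound each projection $u\cdot s_N$ in terms of its own quadratic variation $V_N(u)$, simultaneously for all directions $u$ outside an exceptional set, and we determine how large this set can be. Let $0<\sigma\le1$ and let $\psi$ be positive and non-decreasing. If $\int^\infty\psi(t)^{3\sigma-2}e^{-\sigma\psi(t)^2/2}\,dt/t$ converges, Skeptic can force that the directions with $V_N(u)\to\infty$ and $u\cdot s_N\ge\sqrt{V_N(u)}\,\psi(V_N(u))$ infinitely often have $(d-2+\sigma)$-dimensional Hausdorff measure zero. When Reality's move space contains a neighborhood of the origin, this condition is also necessary. In particular, for $c\ge1$, the directions in which the bound of the law of the iterated logarithm is exceeded by the factor $\sqrt c$ have dimension at most $d-2+1/c$, and some bounded martingale attains this value. We also show that the sequential optimizing strategy itself weakly forces its original rate, direction by direction, outside a set of dimension at most $d-2$. No growth condition is imposed on the quadratic variation matrix.
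\end{abstract}

\section{Introduction}
\label{sec:intro}

In the game-theoretic probability of Shafer and Vovk \cite{SV01}, a limit theorem is proved by a betting strategy whose capital is unbounded on every path where the theorem fails. For bounded moves $x_1,x_2,\dots$ in $\bR^d$ write
\[
s_N=\sum_{n=1}^Nx_n,\qquad V_N=\sum_{n=1}^Nx_nx_n\tp .
\]
Kumon, Takemura and Takeuchi \cite[Theorem 2.1]{KTT} proved that their sequential optimizing strategy (SOS) weakly forces
\begin{equation}
\label{eq:ktt}
\limsup_N\frac{\Vert s_N\Vert}{\sqrt{\max(1,\tr V_N\log\tr V_N)}}<\infty .
\end{equation}
This form of the strong law of large numbers holds however $V_N$ grows.

In one dimension the best rate is now known. It is given by the Erd\H{o}s--Feller--Kolmogorov--Petrowsky (EFKP) integral test, established in self-normalized form by Sasai, Miyabe and Takemura \cite{SMT} and studied through Bayesian strategies by Sato, Miyabe and Takemura \cite{Sato}. Applied to each coordinate, it replaces the logarithm in (\ref{eq:ktt}) by an iterated logarithm.

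The normalization by $\tr V_N$, however, charges a quiet direction with the variation of the most active one. The natural scale for the projection on a unit vector $u$ is $V_N(u)=u\tp V_Nu$. Existing results on this scale bound the supremum $s_N\tp V_N^{-1}s_N=\sup_u(u\cdot s_N)^2/V_N(u)$; see de la Pe\~na, Klass and Lai \cite{PKL09} and Whitehouse, Wu and Ramdas \cite{WWR}. The sharpest one known to us is due to Janz \cite[Corollary 4.4]{Janz}. With the predictable covariance in place of $V_N$, it bounds the supremum asymptotically by
\[
2\log\log\lambda_{\min}+\log|V_N/\lambda_{\min}|,
\]
provided that the minimum eigenvalue $\lambda_{\min}$ diverges and the second term is $o(\lambda_{\min})$. Here $|\cdot|$ denotes the determinant. The second term involves the other directions, and it can be far larger than the first.

In this paper we ask in which directions the one-dimensional law holds as it stands, with no such term and no condition on the eigenvalues. For each fixed $u$ it holds almost surely, so by Fubini's theorem it holds for almost every $u$. But a direction chosen after seeing the path may violate it, and the Fubini argument gives no bound on the dimension of the set of such directions. Our main theorem is an integral test for the Hausdorff measures of this set in all dimensions $d-2+\sigma$, $0<\sigma\le1$. The test is exact when the move space contains a neighborhood of the origin. The case $\sigma=1$ is the EFKP test, and the new content lies in $\sigma<1$. The main theorem uses a mixture strategy. A second theorem gives a directional strengthening of (\ref{eq:ktt}) for SOS itself.

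The results can be read without reference to games. For any martingale in $\bR^d$, $d\ge2$, with uniformly bounded differences, almost surely for all $c\ge1$
\[
\dim\Big\{u:\ V_N(u)\to\infty,\ \limsup_N\frac{(u\cdot s_N)^2}{2V_N(u)\log\log V_N(u)}\ge c\Big\}\le d-2+\frac1c ,
\]
and there is such a martingale for which equality holds for all $c\ge 1$.

The question is in the spirit of the work of Orey and Taylor \cite{OT} on exceptional times of Brownian motion and of Normand and Vir\'ag \cite{NV} on exceptional parameters of a family of random walks. We know of no earlier treatment of directions of a martingale. Several of our tools are borrowed. The normal mixture of exponential supermartingales is that of \cite{PKL04}, and thin convex sets are covered as in Falconer \cite{Fal}. The use of feedback to make $s_N\tp V_N^{-1}s_N$ grow like $\log|V_N|$ goes back to an example of Lai and Wei \cite{LW}; see \cite{Lat,CQRZ} for related lower bounds. We pass from Lebesgue measure to Hausdorff measure by the mass transference principle \cite{BV}, as is customary for random arcs (cf.\ \cite{Dur}). The main new steps are a maximal inequality for Hausdorff content (Lemma \ref{lem:scale}), its improvement over a block of scales (Lemma \ref{lem:block}), and a construction that matches the resulting bound up to a constant factor (Lemma \ref{lem:cycle}).

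Section \ref{sec:results} describes the game and states the results. The two halves of the integral test are proved in Sections \ref{sec:upper} and \ref{sec:lower}, and the result on SOS in Section \ref{sec:sos}. Section \ref{sec:discussion} contains some remarks. Two analytic lemmas are proved in the Appendix.

\section{An integral test for exceptional directions and its implication to the strong law of large numbers}
\label{sec:results}

Let $d\ge2$ and let $D\subset\bR^d$ be a compact set whose convex hull has the origin as an interior point. The game is that of \cite{KTT}.

\bigskip\noindent
\textsc{Bounded Forecasting Game}\\
\textbf{Protocol:}
\begin{quote}
$\cK_0:=1$.\\
FOR $n=1,2,\dots$:\\
\hspace*{1em} Skeptic announces $M_n\in\bR^d$.\\
\hspace*{1em} Reality announces $x_n\in D$.\\
\hspace*{1em} $\cK_n:=\cK_{n-1}+M_n\cdot x_n$.\\
END FOR
\end{quote}

We write $\xi=x_1x_2\dots$ for a path and $\xi^n=x_1\dots x_n$. Strategies of Skeptic must keep $\cK_n\ge0$ on all paths. A strategy \emph{forces} an event if $\cK_N\to\infty$ on every path outside the event, and \emph{weakly forces} it if $\sup_N\cK_N=\infty$ on every such path. Countably many events that can be forced can be forced together, by averaging the strategies.

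Let $\bS$ be the unit sphere of $\bR^d$, let $\cH^\nu$ be the $\nu$-dimensional Hausdorff measure, and let $\dim$ be the Hausdorff dimension. For a non-decreasing function $\psi:(0,\infty)\to(0,\infty)$ define the set of \emph{exceptional directions} of a path by
\[
U_\psi=\big\{u\in\bS:\ V_N(u)\to\infty,\ \ u\cdot s_N\ge\sqrt{V_N(u)}\,\psi(V_N(u))\ \text{for infinitely many }N\big\}.
\]
The two-sided version of this set is $U_\psi\cup(-U_\psi)$. Put
\[
I_\sigma(\psi)=\int_1^\infty\psi(t)^{3\sigma-2}e^{-\sigma\psi(t)^2/2}\,\frac{dt}t .
\]

By a \emph{randomized strategy} of Reality we mean a martingale difference sequence in $D$ in which each $x_n$ takes finitely many values. Against it, the capital of any strategy of Skeptic is a non-negative martingale and so is bounded almost surely. Hence Skeptic cannot weakly force an event that fails almost surely under a randomized strategy. Our main theorem is the following.

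\begin{theorem}
\label{thm:main}
Let $0<\sigma\le1$ and let $\psi$ be positive and non-decreasing.
\begin{enumerate}
\item[(i)] If $I_\sigma(\psi)<\infty$, then Skeptic can force $\cH^{d-2+\sigma}(U_\psi)=0$.
\item[(ii)] If $I_\sigma(\psi)=\infty$ and $D$ contains a neighborhood of the origin, then Reality has a randomized strategy under which $\cH^{d-2+\sigma}(U_\psi)=\cH^{d-2+\sigma}(\bS)$ almost surely.
\end{enumerate}
\end{theorem}

The value in (ii) is infinite for $\sigma<1$. As an example, if
\[
\psi(t)^2=\frac2\sigma\log\log t+b\log\log\log t
\]
for large $t$, then $I_\sigma(\psi)<\infty$ exactly when $b>3$, whatever the value of $\sigma$. For $c\ge1$ let
\[
F_c=\Big\{u\in\bS:\ V_N(u)\to\infty,\ \limsup_N\frac{(u\cdot s_N)^2}{2V_N(u)\log\log V_N(u)}\ge c\Big\}.
\]

\begin{corollary}
\label{cor:dim}
Skeptic can force that $\dim F_c\le d-2+1/c$ for all $c\ge1$. If $D$ contains a neighborhood of the origin, Reality has a randomized strategy under which, almost surely, equality holds for all $c\ge1$.
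\end{corollary}

The directions with bounded $V_N(u)$ lie in a linear subspace. Unless $\tr V_N$ is bounded this subspace is proper, and these directions are $\cH^{d-2+\sigma}$-null. Thus, when $\tr V_N\to\infty$, the directions obeying the law of the iterated logarithm are dense on the event of Corollary \ref{cor:dim}. Taking finite nets of them, we recover the known sharpening
\[
\limsup_N\frac{\Vert s_N\Vert}{\sqrt{2\lambda_{\max}(V_N)\log\log\lambda_{\max}(V_N)}}\le1
\]
of (\ref{eq:ktt}), where $\lambda_{\max}$ denotes the maximum eigenvalue.

Next we recall SOS from \cite{KTT}. Fix $\epsilon_0\in(0,1)$ and training data $x_{-n_0+1},\dots,x_0\in\bR^d$ such that any $\alpha$ with $1+\alpha\cdot x_n\ge0$ for all $n\le0$ satisfies $1+\alpha\cdot x\ge\epsilon_0$ on $D$. Let $\alpha_N^*$ maximize
\[
\Phi_{0,N}(\alpha)=\sum_{n=-n_0+1}^N\log(1+\alpha\cdot x_n).
\]
SOS plays $M_n=\cK_{n-1}\alpha_{n-1}^*$. Define
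\[
U^*=\Big\{u\in\bS:\ \limsup_N\frac{|u\cdot s_N|}{\sqrt{\max(1,V_N(u)\log V_N(u))}}=\infty\Big\}.
\]

\begin{theorem}
\label{thm:sos}
SOS weakly forces $\dim U^*\le d-2$. If $D$ contains a neighborhood of the origin, Reality has a randomized strategy under which $\cH^{d-2}(U^*)>0$ almost surely.
\end{theorem}

If $\dim U^*\le d-2$, then $\bS\setminus U^*$ contains a basis of $\bR^d$, and (\ref{eq:ktt}) follows from $V_N(u)\le\tr V_N$. So Theorem \ref{thm:sos} contains Theorem 2.1 of \cite{KTT}, with the same strategy. The measure-theoretic counterpart of these results is as follows.

\begin{proposition}
\label{prop:measure}
Let $s_N$ be a martingale in $\bR^d$, $d\ge2$, with $s_0=0$ and uniformly bounded differences. If $0<\sigma\le1$ and $I_\sigma(\psi)<\infty$, then $\cH^{d-2+\sigma}(U_\psi)=0$ almost surely. Moreover, almost surely, $\dim F_c\le d-2+1/c$ for all $c\ge1$ and $\dim U^*\le d-2$.
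\end{proposition}

\section{Proof of the convergence part of the integral test}
\label{sec:upper}

Rescaling the moves only replaces $\psi(t)$ by $\psi(bt)$ for a constant $b$, so in this section we assume $\Vert x\Vert\le1$ on $D$. The letter $C$ denotes constants depending only on $d$ and $\sigma$. The parameter $a$ is always assumed to exceed a constant of this kind.

\subsection{Upper prices and Hausdorff content}

We use the following standard notions (cf.\ \cite{SV19}). A non-negative process $Y_N=Y_N(\xi^N)$, $N\ge n$, is a \emph{supermartingale} if for each $\xi^{N-1}$ there is $M\in\bR^d$ such that $Y_N\le Y_{N-1}+M\cdot x_N$ for all $x_N\in D$. Playing these $M$ from the capital $Y_n$, Skeptic keeps his capital at least $Y_N$.

The assumption on $D$ shows that $\Vert M\Vert$ is at most a fixed multiple of $Y_{N-1}$. Hence a countable sum of supermartingales with summable initial values is a supermartingale. If $Y$ is a supermartingale then so is $Y^\sigma$, because $y^\sigma\le z^\sigma+\sigma z^{\sigma-1}(y-z)$ for $z>0$, and $Y$ stays at zero once it is there.

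For a function $X\ge0$ of the path, the \emph{upper price} $\uE_nX$ at $\xi^n$ is the infimum of $Y_n$ over supermartingales with $\liminf_NY_N\ge X$ on all continuations of $\xi^n$. It has three properties.
\begin{enumerate}
\item[(P1)] $\uE_n$ is monotone, positively homogeneous and countably subadditive.
\item[(P2)] Let $Y$ be a supermartingale and $\tau\ge n$ a stopping time. If $X=0$ on $\{\tau=\infty\}$ and $\uE_\tau X\le Y_\tau$ on $\{\tau<\infty\}$, then $\uE_nX\le Y_n$.
\item[(P3)] If $\uE_0X<\infty$, then Skeptic can force $X<\infty$.
\end{enumerate}
For (P2), follow $Y+\epsilon$ until round $\tau$ and then switch to a supermartingale that covers $X$. The other two are immediate.

For $G\subset\bR^d$ let $H(G)$ be the infimum of $\sum_i(\mathrm{diam}\,G_i)^{d-1+\sigma}$ over all countable covers $\{G_i\}$ of $G$. The content $H$ is countably subadditive, and $H(G)=0$ implies $\cH^{d-1+\sigma}(G)=0$. For $U\subset\bS$ we work with the cone $\hat U=\{ru:u\in U,\ 0<r\le1\}$. To return to the sphere we use Eilenberg's inequality \cite[Theorem 7.7]{Mat}: for a Lipschitz map $p:G\to\bR^m$ and $m\le\nu\le d$,
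\begin{equation}
\label{eq:eil}
\int^*\cH^{\nu-m}(G\cap p^{-1}(z))\,dz\le\text{const}\cdot\cH^\nu(G).
\end{equation}

\begin{lemma}
\label{lem:convex}
Let $G$ be a convex body of diameter at most $R$. Then $\vol(G-G)\le C\vol G$ and $H(G)\le C_R(\vol G)^\sigma$, where $C_R$ also depends on $R$.
\end{lemma}

\begin{proof}
By John's ellipsoid theorem, $G$ lies in a box with sides $dR\ge l_1\ge\dots\ge l_d$ and $l_1\cdots l_d\le C\vol G$. This gives the first claim. Covering the box by cubes of side $l_d$ gives $H(G)\le Cl_1\cdots l_{d-1}l_d^\sigma\le C_R(l_1\cdots l_d)^\sigma$.
\end{proof}

\subsection{Bounding the content at one scale from above}

Put $\beta=1+a^{-2}$, $\delta=1/(2a^2)$ and
\[
g_N(\alpha)=\exp\Big(\alpha\cdot s_N-\frac\beta2\alpha\tp V_N\alpha\Big).
\]
For $|y|\le\delta$ we have $\log(1+y)\ge y-y^2/2-|y|^3\ge y-\beta y^2/2$. Hence $g_N(\alpha)\le g_{N-1}(\alpha)(1+\alpha\cdot x_N)$ for $\Vert\alpha\Vert\le\delta$, and the integral of $g_N$ against any finite measure on this ball is a supermartingale. Let $B$ be the closed unit ball and write
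\[
U_N(t,t')=\big\{u\in\bS:\ t\le V_N(u)\le t',\ \ u\cdot s_N\ge a\sqrt{V_N(u)}\big\}.
\]

\begin{lemma}
\label{lem:scale}
Let $t\ge a^9$ and $\rho=a/\sqrt t$. At every $\xi^n$,
\[
\uE_nH\Big(\bigcup_{N\ge n}\hat U_N(t,4t)\Big)\le C\Big(ae^{-a^2/2}\int_Bg_n(\rho\theta)\,d\theta\Big)^\sigma .
\]
\end{lemma}

\begin{proof}
Put $f_N(\theta)=g_N(\rho\theta)$ for $\theta\in B$, and $L=e^{a^2/2-1}$. The function $f_N$ is log-concave, and $\rho\le\delta$. For $u\in U_N(t,4t)$ call $\theta=u\sqrt{t/V_N(u)}$ a \emph{witness} at round $N$. Then $1/2\le\Vert\theta\Vert\le1$, and for $1-1/a\le r\le1$
\begin{equation}
\label{eq:witness}
\log f_N(r\theta)\ge ra^2-\frac{\beta r^2a^2}2=\frac{a^2}2-\frac{a^2(1-r)^2}2-\frac{r^2}2\ge\log L .
\end{equation}

We cover the witnesses by a sequence of convex sets. Let $A=A(d)$ be the integer of Lemma \ref{lem:logconcave} in the Appendix, and start with $\tau_0=n$ and $T_0=\emptyset$. Let $\tau_i$ be the first round $N\ge\tau_{i-1}$ at which some witness $\theta_i$ lies outside
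\[
2T_{i-1}-T_{i-1}=\{2\theta'-\theta:\theta,\theta'\in T_{i-1}\}.
\]
If $\tau_i<\infty$, put
\[
G_i=\{\theta\in B:f_{\tau_i}(\theta)\ge L/e\},\qquad T_i=\{\theta\in B:f_{\tau_i}(\theta)\ge Le^{-A}\}.
\]
By (\ref{eq:witness}) all witnesses at round $\tau_i$ lie in $T_i\subset2T_i-T_i$. Thus $\tau_{i+1}>\tau_i$ for $i\ge1$, and every witness at a round $N\ge n$ belongs to some $2T_i-T_i$.

Consider the supermartingales $Y^i_N=\int_{B\setminus T_{i-1}}f_N\,d\theta$, $N\ge\tau_{i-1}$. On $\{\tau_i<\infty\}$, Lemma \ref{lem:logconcave} gives
\begin{equation}
\label{eq:halving}
L\vol G_i\le CY^i_{\tau_i},\qquad Y^{i+1}_{\tau_i}\le\tfrac12Y^i_{\tau_i}.
\end{equation}
Let $X_i=(Y^i_{\tau_i})^\sigma$ if $\tau_i<\infty$, and $X_i=0$ otherwise. Applying (P2) to $(Y^j)^\sigma$ and using the second inequality of (\ref{eq:halving}), we obtain successively for $j=i,i-1,\dots,1$
\[
\uE_{\tau_{j-1}}X_i\le\big(2^{j-i}Y^j_{\tau_{j-1}}\big)^\sigma\quad\text{on }\{\tau_{j-1}<\infty\}.
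\]
Taking $j=1$ and summing over $i$,
\begin{equation}
\label{eq:sumX}
\uE_n\sum_iX_i\le C\Big(\int_Bf_n\,d\theta\Big)^\sigma .
\end{equation}

It remains to compare the content with $\sum_iX_i$. Put $\Delta_i=G_i-G_i$, a symmetric convex body contained in $2B$. By Lemma \ref{lem:logconcave}, $T_i\subset\theta_i+A\Delta_i$, so that $2T_i-T_i\subset\theta_i+3A\Delta_i$. Every point of $\bigcup_{N\ge n}\hat U_N(t,4t)$ is a witness multiplied by a number in $[0,2]$. It therefore lies in one of the convex bodies
\[
P_i=\{r\theta_i:0\le r\le2\}+6A\Delta_i ,
\]
whose diameters are at most $C$. By (\ref{eq:witness}), both $\theta_i$ and $(1-1/a)\theta_i$ are in $G_i$, so $\theta_i/a\in\Delta_i$. Hence $P_i$ is covered by $2a+1$ or fewer translates of $(6A+1)\Delta_i$. Lemma \ref{lem:convex} and (\ref{eq:halving}) now give
\[
H(P_i)\le C(a\vol G_i)^\sigma\le C(a/L)^\sigma X_i .
\]
Together with (\ref{eq:sumX}) this proves the lemma.
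\end{proof}

\subsection{Bounding the content over a block of scales from above}

Adding the bounds of Lemma \ref{lem:scale} over $\ell$ consecutive scales would cost a factor $\ell$. For $\ell$ of order $a^2$ we show that it costs only $\ell^\sigma$. This is the source of the exponent $3\sigma-2$ in the test.

\begin{lemma}
\label{lem:block}
Let $t\ge a^9$ and $\ell=\lfloor a^2/(16d)\rfloor$. Then
\[
\uE_0H\Big(\bigcup_N\hat U_N(t,4^\ell t)\Big)\le C\big(a^3e^{-a^2/2}\big)^\sigma .
\]
\end{lemma}

\begin{proof}
Write $X$ for the content on the left-hand side, and put $\rho_k=2^{-k}a/\sqrt t$ for $0\le k<\ell$. Let $\gamma_\rho$ be the normal distribution with mean zero and covariance $\rho^2I$. Then
\[
\mu_N(\rho):=\int g_N\,d\gamma_\rho=\frac{e^{Q_N(\rho)/2}}{|I+\beta\rho^2V_N|^{1/2}},\qquad Q_N(\rho)=s_N\tp(\rho^{-2}I+\beta V_N)^{-1}s_N ,
\]
and $\int_Bg_N(\rho\theta)\,d\theta\le C\mu_N(\rho)$.

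Let $\tau$ be the first round with $Q_N(\rho_0)\ge a^2/4$. If $u\in U_N(t,4^\ell t)$, the Cauchy--Schwarz inequality gives
\[
Q_N(\rho_0)\ge\frac{(u\cdot s_N)^2}{t/a^2+\beta V_N(u)}\ge\frac{a^2}{1+2a^{-2}},
\]
so that $N\ge\tau$. Thus $X=0$ on $\{\tau=\infty\}$. On $\{\tau<\infty\}$ we apply Lemma \ref{lem:scale} at round $\tau$ with each $4^kt$ in place of $t$, and obtain
\begin{equation}
\label{eq:attau}
\uE_\tau X\le C\big(ae^{-a^2/2}\big)^\sigma\sum_{k<\ell}\mu_\tau(\rho_k)^\sigma .
\end{equation}

The normal mixtures involve large values of $\alpha$, so we compare them with the supermartingale
\[
Y_N=\sum_{k<\ell}\int_{\Vert\alpha\Vert\le\delta}g_N\,d\gamma_{\rho_k},\qquad Y_0\le\ell .
\]
Since $V_\tau\ge V_{\tau-1}$ and $\Vert x_\tau\Vert\le1$,
\[
Q_\tau(\rho_k)\le Q_\tau(\rho_0)\le\big(Q_{\tau-1}(\rho_0)^{1/2}+\rho_0\big)^2\le a^2 .
\]
The probability measure $g_\tau\,d\gamma_\rho/\mu_\tau(\rho)$ is normal, with covariance at most $\rho^2I$ and mean of squared norm at most $\rho^2Q_\tau(\rho)$. For $\rho=\rho_k$ its second moment is therefore at most $a^{-7}(a^2+d)\le\delta^2/2$. By Markov's inequality it gives mass at least $1/2$ to $\{\Vert\alpha\Vert\le\delta\}$. Hence
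\begin{equation}
\label{eq:trunc}
\sum_{k<\ell}\mu_\tau(\rho_k)\le2Y_\tau .
\end{equation}

We claim that
\begin{equation}
\label{eq:claim}
\sum_{k<\ell}\mu_\tau(\rho_k)^\sigma\le C\big(Y_\tau^\sigma+Y_\tau/\ell\big).
\end{equation}
For $\sigma=1$ this follows from (\ref{eq:trunc}). Let $\sigma<1$. If $\beta\rho_{\ell-1}^2\lambda_{\max}(V_\tau)\ge1$, it follows from (\ref{eq:trunc}) and Lemma \ref{lem:mixture} applied to $s_\tau$ and $\beta V_\tau$. Otherwise $|I+\beta\rho_0^2V_\tau|^{1/2}\le2^{\ell d}\le e^{a^2/16}$, so that
\[
2Y_\tau\ge\mu_\tau(\rho_0)\ge e^{a^2/8-a^2/16}.
\]
As $a$ is large, this gives $Y_\tau^{1-\sigma}\ge\ell^2$. The left-hand side of (\ref{eq:claim}) is then at most $\ell(2Y_\tau)^\sigma\le2Y_\tau/\ell$, and the claim is proved.

Since $Y^\sigma+Y/\ell$ is a supermartingale, (\ref{eq:attau}), (\ref{eq:claim}) and (P2) yield
\[
\uE_0X\le C(ae^{-a^2/2})^\sigma(\ell^\sigma+1)\le C\big(a^3e^{-a^2/2}\big)^\sigma. \qedhere
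\]
\end{proof}

\subsection{Summation over the blocks}

Write $\varphi(a)=a^{3\sigma-2}e^{-\sigma a^2/2}$. This function is decreasing for large $a$.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Replacing $\psi(t)$ for large $t$ by its minimum with $\sqrt{(4/\sigma)\log\log t}$ enlarges $U_\psi$ and keeps $I_\sigma(\psi)$ finite. So we may assume that $\psi$ is bounded by this function for large $t$. Finiteness of the integral implies $\psi(t)\to\infty$ and
\[
\varphi(\psi(t))\log t\le2\int_{\sqrt t}^t\varphi(\psi(y))\frac{dy}y\to0 .
\]
Since $\varphi(a)\ge e^{-a^2}$ for large $a$, we have for large $t$
\begin{equation}
\label{eq:psirange}
\log\log t\le\psi(t)^2\le(4/\sigma)\log\log t .
\end{equation}

Take $t_1$ large and define
\[
a_j=\psi(t_j),\qquad\ell_j=\lfloor a_j^2/(16d)\rfloor,\qquad t_{j+1}=4^{\ell_j}t_j .
\]
By (\ref{eq:psirange}), $t_j\ge a_j^9$, $t_{j+1}\le t_j^2$ and $a_{j+1}^2\le C\ell_j$. Therefore
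\[
\big(a_{j+1}^3e^{-a_{j+1}^2/2}\big)^\sigma=a_{j+1}^2\varphi(a_{j+1})\le C\int_{t_j}^{t_{j+1}}\varphi(\psi(t))\frac{dt}t ,
\]
and these numbers are summable. Let $U^j=\bigcup_NU_N(t_j,t_{j+1})$, formed with $a=a_j$. By Lemma \ref{lem:block}, (P1) and (P3), Skeptic can force $\sum_jH(\hat U^j)<\infty$.

Since $\psi$ is non-decreasing, each $u\in U_\psi$ belongs to infinitely many $U^j$. On the forced event we thus have $H(\hat U_\psi)=0$, and hence $\cH^{d-1+\sigma}(\hat U_\psi)=0$. By (\ref{eq:eil}) with $p(x)=\Vert x\Vert$, the set $rU_\psi$ is $\cH^{d-2+\sigma}$-null for almost every $r\in(0,1)$. Hence so is $U_\psi$.
\end{proof}

\begin{proof}[Proof of the upper bound in Corollary \ref{cor:dim}]
For rational $\sigma\in(0,1]$ and $c'>1/\sigma$, take $\psi(t)^2=2c'\log\log t$ for large $t$. Then $I_\sigma(\psi)<\infty$, and $F_c\subset U_\psi\cup(-U_\psi)$ for all $c>c'$. Forcing these countably many events together gives the bound for all $c>1$. For $c=1$ it is trivial.
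\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:measure}]
Take for $D$ a ball containing the differences. Integrating the defining inequality against the conditional law of $x_N$ shows that a Borel supermartingale in our sense is a supermartingale in the usual sense. Properties (P1) and (P2) hold for conditional expectations, and a variable with finite expectation is finite almost surely.

The stopping times used above are Borel. Indeed, the existence of a witness outside $2T_{i-1}-T_{i-1}$ is described by the projection of a difference of two compact sets. So the proofs apply with conditional expectations in place of upper prices, each content being replaced by its Borel majorant built from the variables $X_i$. The statement on $U^*$ follows from Theorem \ref{thm:sos}, proved in Section \ref{sec:sos}, because the capital of SOS is a non-negative martingale.
\end{proof}

\section{Proof of the divergence part of the integral test}
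\label{sec:lower}

Reality will move in the plane of the first two coordinates. In the first two subsections all vectors and matrices are two-dimensional.

\subsection{Moves orthogonal to the empirical optimum}

Suppose that the current sum is $s$ and the current quadratic variation $V$ is positive definite. Write $\alpha=V^{-1}s$ and $Q=s\tp V^{-1}s$. By an \emph{orthogonal move} we mean a move $\pm y$ with an independent fair sign, where $y$ is determined by the past and $y\cdot\alpha=0$.

\begin{lemma}
\label{lem:orth}
Put $h=y\tp V^{-1}y$. After the orthogonal move $\pm y$ the new values are
\[
Q'=Q+\frac h{1+h},\qquad|V'|=(1+h)|V|,\qquad\alpha'=\alpha\pm\frac{V^{-1}y}{1+h}.
\]
Along a sequence of orthogonal moves $\alpha$ is a martingale, and the conditional covariance of its total future change is at most the current $V^{-1}$.
\end{lemma}

\begin{proof}
Multiplying the stated $\alpha'$ by $V'=V+yy\tp$ gives $s\pm y$. The formula for $Q'=(s\pm y)\cdot\alpha'$ follows, and that for $|V'|$ is standard. Finally
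\[
(\alpha'-\alpha)(\alpha'-\alpha)\tp\le\frac{V^{-1}yy\tp V^{-1}}{1+h}=V^{-1}-V'^{-1},
\]
and the right-hand side telescopes.
\end{proof}

\subsection{Bounding the exceptional arc of one cycle from below}

Put $r(a)=e^{-8}a^3e^{-a^2/2}$. The radius of an arc of the unit circle means half its length.

\begin{lemma}
\label{lem:cycle}
There is an absolute constant $\kappa>0$ with the following property. For all large $a$ and every $\epsilon>0$ there is a finite sequence of finitely valued martingale differences of norm at most $\epsilon$, whose sum $s$ and quadratic variation $V$ satisfy $\tr V\le e^{\kappa a^2}$ and, with probability at least $1/4$,
\begin{equation}
\label{eq:success}
V\ge I,\qquad u\cdot s\ge\sqrt{(a^2+9)\,u\tp Vu}\quad\text{for all $u$ in some arc of radius }r(a).
\end{equation}
\end{lemma}

\begin{proof}
Define $q>2$ by $e^{q/2}/q=a^2$, so that $q\sim4\log a$. The sequence has two phases.

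\smallskip
\emph{First phase.} Let $W$ be a planar Brownian motion. The process $R_y=e^{-y}\Vert W(e^y)\Vert^2$, $y\ge0$, is a diffusion with generator $2zf''(z)+(2-z)f'(z)$. This operator maps
\[
f(z)=\int_0^z\frac{e^{w/2}-1}w\,dw
\]
to the constant $1$. By Dynkin's formula, the first time at which $R\ge q+1$ has expectation at most $f(q+1)\le C_1e^{q/2}/q=C_1a^2$, where $C_1$ is absolute. Also ${\rm P}(R_0\ge q+1)\le2/(q+1)\le1/8$. Hence, with probability at least $3/4$, we have $\Vert W(\lambda)\Vert^2=(q+1)\lambda$ for some $\lambda\in[1,e^{8C_1a^2}]$.

Reality plays $(\pm\eta,0)\tp$ and $(0,\pm\eta)\tp$ alternately, with independent fair signs. After $m$ pairs of moves $V=\lambda I$, where $\lambda=m\eta^2$. By Donsker's theorem we can choose $\eta\le\epsilon$ so small that, with probability at least $1/2$, there is an $m$ with
\[
1\le\lambda\le e^{9C_1a^2},\qquad q\le Q\le q+2 .
\]
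The first phase ends at the first such $m$, and from now on $\lambda$ denotes its value there. If there is no such $m$, the whole sequence ends at the last $m$ with $m\eta^2\le e^{9C_1a^2}$.

\smallskip
\emph{Second phase.} Let $\Gamma=a^2+10-q>0$. Reality makes $k$ orthogonal moves, each scaled so that $h=\Gamma/(k-\Gamma)$. Then $kh/(1+h)=\Gamma$, and $kh=\Gamma(1+h)\le\Gamma+1$ for large $k$. By Lemma \ref{lem:orth}, at the end
\[
Q\ge a^2+10,\qquad|V|\le\lambda^2e^{\Gamma+1}.
\]
Since $V\ge\lambda I$, we have $\lambda_{\max}(V)\le\lambda e^{\Gamma+1}$ throughout this phase. This gives the bound on $\tr V$. It also gives $\Vert y\Vert^2\le he^{9C_1a^2+\Gamma+1}\le\epsilon^2$ when $k$ is large enough.

At the start of the phase $\Vert\alpha\Vert^2\le(q+2)/\lambda$ and $\tr V^{-1}=2/\lambda$. By Lemma \ref{lem:orth}, the conditional expectation of the final $\Vert\alpha\Vert^2$ is at most $(q+4)/\lambda\le2q/\lambda$. So with conditional probability at least $1/2$ we have $\Vert\alpha\Vert^2\le4q/\lambda$ at the end. We show that (\ref{eq:success}) holds on this event.

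Choose $v$ with $v\tp V\alpha=0$ and $v\tp Vv=1$. Then $\Vert v\Vert^2\le1/\lambda$. For $w=\alpha+zv$ with $|z|\le1$ we have $w\cdot s=Q>0$ and $w\tp Vw=Q+z^2$, so that
\[
\frac{(w\cdot s)^2}{w\tp Vw}\ge Q-1\ge a^2+9 .
\]
The directions of these $w$ fill an arc, of length $\phi$ say. The triangle with vertices $0$ and $\alpha\pm v$ has area $\sqrt{Q/|V|}$, and it lies in a sector of angle $\phi$ and radius $3\sqrt{q/\lambda}$. Therefore
\[
\phi\ge\frac{2\lambda}{9q}\sqrt{\frac Q{|V|}}\ge\frac{2a}{9q}e^{-(\Gamma+1)/2}=\frac29e^{-11/2}a^3e^{-a^2/2}\ge2r(a). \qedhere
\]
\end{proof}

\subsection{Concatenation of the cycles}

We use the mass transference principle \cite[Theorem 2]{BV} in its form for the circle. Let $0<\sigma\le1$ and take a sequence of arcs with radii $r_j\to0$. If the concentric arcs of radii $r_j^\sigma$ cover almost every point infinitely often, then the set covered infinitely often by the original arcs has the same $\cH^\sigma$-measure as the circle.

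\begin{proposition}
\label{prop:cycles}
Suppose that $D$ contains a neighborhood of the origin. Let $a_j\to\infty$, $t_j>0$ and $t_j'=t_je^{\kappa a_j^2}$, and assume that
\begin{equation}
\label{eq:gap}
t_j\ge2j^2a_j^2\,t'_{j-1}\quad\text{for all large }j .
\end{equation}
Then there are a randomized strategy of Reality and rounds $N_j\uparrow\infty$ with the following property. Let $0<\sigma\le1$ and let $J$ be a set of indices with $\sum_{j\in J}r(a_j)^\sigma=\infty$. Almost surely, the set of $u\in\bS$ such that $V_N(u)\to\infty$ and
\begin{equation}
\label{eq:hit}
V_{N_j}(u)\le2t_j',\qquad u\cdot s_{N_j}\ge a_j\sqrt{V_{N_j}(u)}
\end{equation}
for infinitely many $j\in J$ has the same $\cH^{d-2+\sigma}$-measure as $\bS$.
\end{proposition}

\begin{proof}
Write $r_j=r(a_j)$. Reality plays independent cycles, indexed by all large $j$. The $j$-th cycle is the sequence of Lemma \ref{lem:cycle} for $a=a_j$, multiplied by $\sqrt{t_j}$ and rotated by an independent, uniformly chosen multiple of $2\pi/n_j$, where $n_j\ge2\pi/r_j$ is an integer. We take $\epsilon$ so small that the moves lie in $D$, and pad the cycle with zero moves so that it ends at a fixed round $N_j$. Call the cycle \emph{successful} if (\ref{eq:success}) holds, and let $A_j$ be the rotated arc.

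By (\ref{eq:gap}), the trace of the quadratic variation before the $j$-th cycle is at most $2t'_{j-1}\le t_j/(ja_j)^2$. By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely the sum before the $j$-th cycle has norm at most $\sqrt{t_j}/a_j$ for all large $j$.

Take such a $j$ with a successful cycle, and $\omega\in A_j$. Let $w\ge t_j$ be the contribution of the cycle to $V_{N_j}(\omega)$. Then
\[
\omega\cdot s_{N_j}\ge\Big(\sqrt{a_j^2+9}-\frac1{a_j}\Big)\sqrt w\ge\sqrt{(a_j^2+1)w},\qquad V_{N_j}(\omega)\le(1+a_j^{-2})w\le2t'_j .
\]
So (\ref{eq:hit}) holds for $\omega$. Almost surely infinitely many cycles are successful, so $V_N(\omega)\to\infty$ for every $\omega$ on the unit circle.

Fix a point of the circle. Because of the rotation, the probability that the $j$-th cycle is successful and the center of $A_j$ is within arc distance $r_j^\sigma$ of this point is at least $r_j^\sigma/(8\pi)$. These events are independent, so almost surely infinitely many of them occur with $j\in J$. By Fubini's theorem, almost surely this holds for almost every point. By mass transference, the set $F$ of points lying in $A_j$ for infinitely many successful $j\in J$ has the same $\cH^\sigma$-measure as the circle. This settles $d=2$.

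For $d\ge3$ consider the points $u=(\sqrt{1-\Vert z\Vert^2}\,\omega,z)$ with $\omega\in F$, $z\in\bR^{d-2}$ and $\Vert z\Vert<1$. We have $V_N(u)=(1-\Vert z\Vert^2)V_N(\omega)$, and $u\cdot s_N/\sqrt{V_N(u)}$ does not depend on $z$. So these points have the required properties. For $\sigma=1$ they form a set of full measure in $\bS$. For $\sigma<1$ each section with fixed $z$ has infinite $\cH^\sigma$-measure, and (\ref{eq:eil}) shows that the set has infinite $\cH^{d-2+\sigma}$-measure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Replace $\psi(t)$ for large $t$ by its maximum with $\sqrt{\log\log t}$. This shrinks $U_\psi$, and the integral remains infinite. Indeed, either nothing changes for large $t$, or the new function equals $\sqrt{\log\log t}$ at arbitrarily large $t$. In the second case the integral over $[\sqrt t,t]$ is at least $\frac12\varphi(\sqrt{\log\log t})\log t$, which tends to infinity.

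Put $b=4\kappa/\sigma+3$ and, for large $j$,
\[
t_j=j^{bj},\qquad a_j=\min\Big(\psi(t_{j+1}),\sqrt{(4/\sigma)\log j}\Big).
\]
Then $a_j^2\ge\log j$ and $t_{j+1}\ge(j+1)^bt_j\ge(j+1)^3t_j'$. Hence (\ref{eq:gap}) holds and $2t_j'\le t_{j+1}$. Moreover
\[
\int_{t_{j+1}}^{t_{j+2}}\varphi(\psi(t))\frac{dt}t\le C\varphi(a_j)\log j\le Cr(a_j)^\sigma ,
\]
so $\sum_jr(a_j)^\sigma=\infty$. Let $J=\{j:a_j=\psi(t_{j+1})\}$. The terms with $j\notin J$ are $O(j^{-2}(\log j)^{3/2})$, so the sum over $J$ diverges. For $j\in J$, (\ref{eq:hit}) implies $\psi(V_{N_j}(u))\le a_j$. Thus the set in Proposition \ref{prop:cycles} is contained in $U_\psi$.
\end{proof}

\begin{proof}[Proof of the equality in Corollary \ref{cor:dim}]
Partition the large integers into sets $J_c$, indexed by the rationals $c\ge1$, such that $\sum_{j\in J_c}1/j=\infty$ and $c\le\log j$ for $j\in J_c$. For instance, give each rational infinitely many dyadic blocks, all sufficiently far out. Put $a_j^2=2c\log j$ for $j\in J_c$, and define $t_j$ by equality in (\ref{eq:gap}), starting from the value $1$.

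Then $\log t_j'=O(j\log^2j)$, so that $\log\log(2t_j')\le(1+o(1))\log j$. Also $\sum_{j\in J_c}r(a_j)^{1/c}=\infty$. Proposition \ref{prop:cycles} with $\sigma=1/c$ and $J=J_c$ shows that, almost surely, $\dim F_c\ge d-2+1/c$ for all rational $c\ge1$. The sets $F_c$ decrease in $c$, so this extends to real $c$. The reverse inequality holds almost surely by Proposition \ref{prop:measure}.
\end{proof}

\section{Exceptional directions of the sequential optimizing strategy}
\label{sec:sos}

Let $\cK_N^*$ be the capital of SOS. We use the comparison with the hindsight strategy given by Lemma 3.3 of \cite{KTT} and the identity for the difference of log capitals in Section 3.1 there. It states that, on every path,
\begin{equation}
\label{eq:regret}
\log\cK_N^*\ge\Phi_{0,N}(\alpha_N^*)-C_2\log(2+\tr V_N),
\end{equation}
where $C_2$ depends only on $D$, $\epsilon_0$ and the training data.

\begin{proof}[Proof of Theorem \ref{thm:sos}]
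Fix a path on which $\cK_N^*$ is bounded. Choose $\delta_0\in(0,1]$ such that $|\alpha\cdot x|\le1/2$ whenever $\Vert\alpha\Vert\le\delta_0$ and $x$ is in $D$ or is a training vector. For these $\alpha$ we have $\Phi_{0,N}(\alpha)\ge\alpha\cdot s_N-\alpha\tp V_N\alpha-n_0\log2$. By (\ref{eq:regret}),
\[
\alpha\cdot s_N-\alpha\tp V_N\alpha\le C_3\log(2+\tr V_N)\qquad(\Vert\alpha\Vert\le\delta_0,\ N\ge1),
\]
where $C_3$ depends on the path. For $u\in\bS$ put $w=2+V_N(u)$ and take $\alpha=\pm\delta_0u\sqrt{(\log w)/w}$. We obtain
\[
\frac{|u\cdot s_N|}{\sqrt{w\log w}}\le\frac{1+C_3}{\delta_0}\cdot\frac{\log(2+\tr V_N)}{\log(2+V_N(u))}.
\]
Since $w\log w$ is comparable to $\max(1,V_N(u)\log V_N(u))$, the last ratio is unbounded for every $u\in U^*$.

If $\tr V_N$ is bounded, it follows that $U^*$ is empty. Otherwise let $N_k$ be the first round with $\tr V_N\ge4^k$. By monotonicity of $V_N(u)$, each $u\in U^*$ satisfies $V_{N_k}(u)\le2^k$ for infinitely many $k$. If $e_k$ is a unit eigenvector for the maximum eigenvalue of $V_{N_k}$, this inequality implies $|u\cdot e_k|\le\sqrt d\,2^{-k/2}$. Such a band on $\bS$ is covered by $O(2^{k(d-2)/2})$ balls of radius $2^{-k/2}$. Since $\sum_k2^{-k\sigma/2}<\infty$, we get $\cH^{d-2+\sigma}(U^*)=0$ for every $\sigma>0$. This proves the first assertion.

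For the second, Reality moves in the plane of the first two coordinates. She plays $(\pm\epsilon,0)\tp$ and $(0,\pm\epsilon)\tp$ with fair signs, and afterwards orthogonal moves of norm $\epsilon$ forever. In the move after round $N$ we have $h\ge\epsilon^2/\tr V_N=1/N$. By Lemma \ref{lem:orth}, $Q_N\to\infty$, and the martingale $\alpha_N=V_N^{-1}s_N$ converges to a limit $\alpha_\infty$ with
\[
{\rm E}\big[(\alpha_\infty-\alpha_N)\tp V_N(\alpha_\infty-\alpha_N)\big]\le2 .
\]
By Fatou's lemma, almost surely this quadratic form is bounded along a subsequence. Along it, the Cauchy--Schwarz inequality gives
\[
\alpha_\infty\cdot s_N=Q_N+O(\sqrt{Q_N}),\qquad\alpha_\infty\tp V_N\alpha_\infty=Q_N+O(\sqrt{Q_N}).
\]
In particular $\alpha_\infty\ne0$. Let $u\in\bS$ be any direction whose projection on the plane is a positive multiple of $\alpha_\infty$. Then $V_N(u)\to\infty$ and $\limsup_Nu\cdot s_N/V_N(u)>0$, so $u\in U^*$. These directions form half of a great $(d-2)$-sphere, which is one point if $d=2$. Hence $\cH^{d-2}(U^*)>0$.
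\end{proof}

\section{Some discussions}
\label{sec:discussion}

We have replaced the single normalization $\tr V_N$ in (\ref{eq:ktt}) by the quadratic variation of each direction, and measured the set of directions that must be given up. Our results and the bounds on $s_N\tp V_N^{-1}s_N$ quoted in Section \ref{sec:intro} control different things. Those bounds allow the direction to change with $N$ and pay a determinant term. Ours concern directions that may depend on the whole path but not on $N$.

The lower bounds describe the worst case. For i.i.d.\ bounded centered moves with non-singular covariance, the classical law of the iterated logarithm shows that $F_c$ is empty for $c>1$. Our constructions use small moves in arbitrary planar directions. For a move space such as a finite set, the upper bounds remain valid, but we do not know whether they are sharp.

The strategy behind Theorem \ref{thm:main} requires integration over betting proportions. It would be of practical interest to obtain the same test by a strategy which, like SOS, only solves a concave maximization problem in each round.

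\appendix

\section{Two lemmas on mixtures}

The first lemma was used to cover the witnesses in Lemma \ref{lem:scale}.

\begin{lemma}
\label{lem:logconcave}
There is an integer $A\ge1$, depending only on $d$, with the following property. Let $f$ be positive, continuous and log-concave on $B$, let $f(\theta^*)\ge L>0$, and put $G(y)=\{\theta\in B:f(\theta)\ge Le^{-y}\}$. Then
\begin{equation}
\label{eq:dilate}
G(y)\subset\theta^*+y\,(G(1)-\theta^*),\qquad y\ge1 .
\end{equation}
Moreover, if $T$ is a compact, possibly empty, set with $\theta^*\notin2T-T$, then
\[
L\vol G(1)\le e(1+2^d)\int_{B\setminus T}f,\qquad\int_{B\setminus G(A)}f\le\frac12\int_{B\setminus T}f .
\]
\end{lemma}

\begin{proof}
If $\theta\in G(y)$, log-concavity gives $f(\theta^*+(\theta-\theta^*)/y)\ge L/e$. This is (\ref{eq:dilate}).

The map $\theta\mapsto(\theta+\theta^*)/2$ sends the convex set $G(1)$ into itself. It sends $T$ into the complement of $T$, because $\theta^*\notin2T-T$. Hence $\vol(G(1)\cap T)\le2^d\vol(G(1)\setminus T)$. Since $f\ge L/e$ on $G(1)$, the first inequality follows. By (\ref{eq:dilate}),
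\[
\int_{B\setminus G(A)}f\le\sum_{m\ge A}Le^{-m}\vol G(m+1)\le L\vol G(1)\sum_{m\ge A}e^{-m}(m+1)^d .
\]
It suffices to choose $A$ so that the last sum is at most $1/(2e(1+2^d))$.
\end{proof}

The second lemma, used in Lemma \ref{lem:block}, says that only boundedly many scales of the normal mixture matter at any one time.

\begin{lemma}
\label{lem:mixture}
Let $V$ be a non-negative definite $d\times d$ matrix, let $s$ be in its range, and put
\[
\mu(\rho)=|I+\rho^2V|^{-1/2}\exp\Big(\frac12s\tp(\rho^{-2}I+V)^{-1}s\Big).
\]
Let $\rho_k=2^{-k}\rho_0$ for $0\le k<\ell$, and suppose that $\rho_{\ell-1}^2\lambda_{\max}(V)\ge1$. Then, for $0<\sigma\le1$,
\[
\sum_{k<\ell}\mu(\rho_k)^\sigma\le C\max_{k<\ell}\mu(\rho_k)^\sigma ,
\]
where $C$ depends only on $d$ and $\sigma$.
\end{lemma}

\begin{proof}
Let $\lambda_i$ be the positive eigenvalues of $V$, and let $z_i\sqrt{\lambda_i}$ be the coordinates of $s$ along corresponding orthonormal eigenvectors. Put $y=\log\rho^2$, $w_i=\lambda_ie^y$ and $F(y)=2\log\mu(\rho)$. Then
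\[
F(y)=\sum_i\Big(\frac{z_i^2w_i}{1+w_i}-\log(1+w_i)\Big),\qquad F'(y)=\sum_i\frac{z_i^2w_i}{(1+w_i)^2}-\sum_i\frac{w_i}{1+w_i}.
\]
For $\rho\ge\rho_{\ell-1}$ the last sum lies in $[1/2,d]$. So if $|F'(y)|<1/4$, the largest term of the first sum in $F'$ lies in $[1/(4d),d+1]$. Since
\[
\tfrac14e^{-|\log w|}\le\frac w{(1+w)^2}\le e^{-|\log w|},
\]
for some $i$ we then have
\[
\frac1{4d}\le z_i^2e^{-|y+\log\lambda_i|}\le4(d+1).
\]
Thus $y$ lies in one of at most $2d$ intervals of length at most $\log(16d(d+1))$.

The points $\log\rho_k^2$ are spaced by $\log4$, so these intervals contain a bounded number of them. The rest of $[\log\rho_{\ell-1}^2,\log\rho_0^2]$ consists of at most $2d+1$ intervals. On each of them, by continuity, either $F'\ge1/4$ throughout or $F'\le-1/4$ throughout. The terms $\mu(\rho_k)^\sigma$ belonging to such an interval decrease from the largest one at least geometrically, with ratio $4^{-\sigma/8}$. Summing over the intervals proves the lemma.
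\end{proof}

\end{document}
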